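\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Conditional Kendall's tau by classification, without localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

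\begin{abstract}
Classification-based estimators of conditional Kendall's tau use pairs of observations with close covariates, which confines them to low dimensions. We show that a classifier of arbitrary pairs is enough. Our only assumption on the law is an overlap condition: each conditional margin has a density at most $M$ with respect to some fixed continuous distribution. The covariates have any dimension, and no smoothness is required. A classifier whose predicted probabilities have $L_2$ error $\eps$ can be converted, using $n$ unlabeled covariates, into an estimator of conditional Kendall's tau with squared error of order $\min\{1,M\eps+M^2/n\}$. This is optimal in the worst case. We then find the minimax rates for the least favorable class of $2^d$ classifiers. If $M$ is fixed, $d\le n$ and the class is well specified, the squared error is of order $d/n$ with all the overlapping pairs of $n$ i.i.d. observations, but of order $\sqrt{d/n}$ with their $n/2$ consecutive pairs. These orders are exact for a weak $L_2$ risk, and hold up to a logarithm for the mean integrated squared error. Up to logarithmic factors, they are attained in time polynomial in $n$ and in the number of classifiers.
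\end{abstract}

\end{frontmatter}

\section{Introduction}

Rank-based measures of dependence describe how two variables move together, whatever their margins. Their conditional versions describe how this association changes with covariates. Conditional Kendall's tau is among the most studied of them, following Gijbels et al.~\cite{gijbels}.

\medskip

Let $(\X_i,\Z_i)$, $i=1,\dots,n$, be i.i.d. copies of $(\X,\Z)$, where $\X\in\Rb^2$ and $\Z$ belongs to a standard Borel space $\Zc$. Denote by $\mu$ the law of $\Z$ and by $P_\z$ the law of $\X$ given $\Z=\z$. Set $w(\x,\y):=\sign(x_1-y_1)\sign(x_2-y_2)$, so that $W_{ij}:=w(\X_i,\X_j)$ is $1$ for a concordant pair and $-1$ for a discordant one. The \emph{concordance function} and the conditional Kendall's tau are
$$\kappa(\z,\z'):=\iint w\,dP_\z\,dP_{\z'}=\EE[W_{12}\mid \Z_1=\z,\Z_2=\z'],\qquad \tau(\z):=\kappa(\z,\z).$$

The usual estimators of $\tau$ smooth over the covariates~\cite{gijbels,dfkernel,dfreg} or over a single index~\cite{fl}. Derumigny and Fermanian~\cite{df} observed that the problem is one of classification, with labels $W_{ij}$. They trained logit and probit models, trees, forests, nearest neighbors and neural networks on pairs weighted by a kernel in $\Z_i-\Z_j$, and gave asymptotic results in the parametric case. Two difficulties remained. First, the kernel weights limit the dimension of $\Z$, however good the classifier is~\cite[Section 4.5]{df}. Second, pairs that share an observation are dependent, and it is unclear whether the relevant sample size is $n$ or the number of pairs~\cite[Sections 3.3, 3.5 and 4.8]{df}.

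\medskip

It is tempting to drop the weights and to predict $W_{ij}$ from $(\Z_i,\Z_j)$ for all pairs. Such learning problems are studied by Cl\'emen\c{c}on et al.~\cite{clv}, and Park et al.~\cite{park} treat conditional U-statistics in this way by kernel ridge regression. The obstacle is that the risk of a classifier is an average under $\mu\otimes\mu$, whereas $\tau$ lives on the diagonal, a null set when $\mu$ has no atom. The prediction at $(\z,\z)$ may therefore be meaningless even when the risk is minimal.

\medskip

We show that the diagonal can nevertheless be reconstructed, under an overlap condition on the conditional margins. The error on $\tau$ is at most of the order of the square root of the error on $\kappa$, in any dimension and without smoothness. The square root cannot be avoided if the classifier is a black box, nor if one learns from disjoint pairs. With overlapping pairs, it disappears from the stochastic error: $\tau$ can be learned at the rate $n^{-1/2}$ over any well-specified finite class, while disjoint pairs guarantee only $n^{-1/4}$. Thus, reusing the observations in many pairs changes the exponent of the worst-case rate.

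\medskip

The closest general theory that we know is that of Frongillo et al.~\cite{frongillo}. They minimize empirical risks over groups of nearby points under a Lipschitz condition. They also prove that an exponential dependence on the dimension is then unavoidable for conditional variances. See~\cite{shen,aronow} for rates of variance estimation under smoothness. There is no conflict with our results, in which the difficulty is measured by the approximation error and the size of a class of classifiers.

Several of our tools are borrowed. Recovering the diagonal of a low-rank matrix is a classical problem of factor analysis, solved under incoherence conditions in~\cite{saunderson,hetero}. No such condition is assumed here. The repeated imputation in Algorithm~\ref{algo:diag} follows~\cite{hetero}. Comparing a trace with a Frobenius norm is a standard rank argument~\cite{alon}, and approximate low rank is exploited for other pairwise data in~\cite{chatterjee}. Algorithm~\ref{algo:select} is a tournament in the sense of Birg\'e~\cite{birge}, whose tests are quadratic forms without diagonal terms, as in~\cite{kline}. One of our lower bounds uses random signs, as is usual for quadratic functionals~\cite{bickel}.

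\medskip

Section~\ref{sec:blackbox} converts a given classifier into an estimator of $\tau$. Section~\ref{sec:learning} deals with the choice of the classifier and states the minimax rates. The proofs are in the appendices.

\section{From a classifier to conditional Kendall's tau}\label{sec:blackbox}

Throughout, $n\ge8$, and $c,C$ denote positive universal constants that may change from line to line. Let $M\ge1$.

\medskip

{\it Overlap assumption O$(M)$:} there are atomless probability measures $\nu_1,\nu_2$ on $\Rb$ such that, for $k=1,2$ and every $\z$, the $k$-th margin of $P_\z$ is at most $M\nu_k$.

\medskip

The measures $\nu_k$ need not be known. Nothing is assumed about $\mu$ or about the conditional copulas, which may be singular. Continuous margins that do not depend on $\z$ satisfy O$(1)$. Margins $\mathcal N(m_k(\z),1)$, where $m_k$ takes its values in an interval of length $\ell$, satisfy O$(1+\ell/\sqrt{2\pi})$. For instance, $M=1.4$ is valid in the reference simulation setting of~\cite{df}.

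\medskip

A \emph{classifier} is a symmetric measurable function $f:\Zc^2\to[-1,1]$, where $(1+f)/2$ is the predicted probability of concordance. Write $\|\cdot\|$ for the norm of $L_2(\mu\otimes\mu)$. Then $\|f-\kappa\|^2$ is the excess risk of $f$ for the squared loss. By Pinsker's inequality, it is at most twice the excess risk for the logarithmic loss.

\begin{thm}\label{thm:ineq}
Consider two laws with the same $\mu$ that both satisfy O$(M)$. Then, for every $t>0$,
$$t^2\,\mu\big(|\tau-\tau'|\ge t\big)\le CM\,\|\kappa-\kappa'\|.$$
Conversely, for every $M\ge1$ and $\eps>0$, there are two such laws with $\|\kappa-\kappa'\|\le\eps$ and $(\tau-\tau')^2\ge c\min\{1,M\eps\}$ everywhere.
\end{thm}

The second part also shows that no uniform inequality holds without a bound on $M$. The first part rests on a spectral property: the $j$-th singular value of any $m\times m$ matrix $(\kappa(\z_i,\z_l))$ is $O(Mmj^{-3/2})$. Two matrices with this property cannot differ much on the diagonal unless they also differ elsewhere.

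\medskip

Estimators take their values in $[-1,1]$ and may be randomized. In view of Theorem~\ref{thm:ineq}, we use the weak $L_2$ risk
$$R(\hat\tau):=\sup_{t>0}\,t^2\,\PP\big(|\hat\tau(\Z)-\tau(\Z)|\ge t\big),$$
where $\Z\sim\mu$ is independent of the sample. By Markov's inequality and integration in $t$,
\begin{equation}\label{eq:risks}
\EE|\hat\tau(\Z)-\tau(\Z)|\le2\sqrt{R},\qquad R\le\EE\big(\hat\tau(\Z)-\tau(\Z)\big)^2\le R\log(4e/R).
\end{equation}
Hence $R$ and the mean integrated squared error differ by a logarithmic factor at most.

\medskip

To estimate $\tau(\z)$, we insert $\z$ at a uniformly random position in the list $\Z_1,\dots,\Z_n$. This gives $N=n+1$ points $\z_1,\dots,\z_N$. We then impute the diagonal of the matrix $F:=(f(\z_i,\z_j))$ and return the entry that corresponds to $\z$. Algorithm~\ref{algo:diag} does this in $O(N^3\log N)$ operations, counting $O(m^3)$ for the diagonalization of an $m\times m$ matrix. There, $F_B$ is the principal submatrix indexed by $B$. Eigenvectors are always chosen, and ties broken, by fixed measurable rules.

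\begin{algorithm}[htb]
\caption{Imputation of the diagonal by clipping eigenvalues.}\label{algo:diag}
\KwIn{The off-diagonal entries of a symmetric $N\times N$ matrix $F$, and $M$.}
Set the diagonal of $F$ to zero\;
\For{pass $\leftarrow1$ \KwTo $\lceil\log_2N\rceil$}{
 $B\leftarrow\{1,\dots,N\}$\;
 \While{$m:=|B|>0$}{
  Diagonalize $F_B=\sum_j\lambda_ju_ju_j^T$, with $|\lambda_1|\ge\dots\ge|\lambda_m|$\;
  $S\leftarrow\sum_j\sign(\lambda_j)\min\{|\lambda_j|,\,250Mmj^{-3/2}\}\,u_ju_j^T$\;
  $B'\leftarrow$ the $\lceil m/2\rceil$ indices $i\in B$ with the smallest $h_i:=\sum_ju_j(i)^2/j$\;
  For $i\in B'$, let $\hat\tau_i$ be the point of $[-1,1]$ closest to $S_{ii}$\;
  $B\leftarrow B\setminus B'$\;
 }
 Replace the diagonal of $F$ by $(\hat\tau_1,\dots,\hat\tau_N)$\;
}
\KwOut{The completed matrix $F$.}
\end{algorithm}

\begin{thm}\label{thm:blackbox}
Assume O$(M)$, and let $f$ be a fixed classifier such that $\|f-\kappa\|\le\eps$.
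\begin{itemize}
\item[(i)] Some estimator, computed from $f$, $M$ and $\Z_1,\dots,\Z_n$ only, satisfies $R(\hat\tau)\le C(M\eps+M^2/n)$.
\item[(ii)] The estimator given by Algorithm~\ref{algo:diag} satisfies
$$\EE\big(\hat\tau(\Z)-\tau(\Z)\big)^2\le C\Big(M\eps\log^3n+\frac{M^2\log^6n}{n}\Big).$$
\item[(iii)] For all $n,M,\eps$, there are a space $\Zc$ and a classifier $f$ with the following property. Every estimator, even if it also uses $\X_1,\dots,\X_n$, has $R(\hat\tau)\ge c\min\{1,M\eps+M^2/n\}$ under some law that satisfies the assumptions.
\end{itemize}
\end{thm}

The classifier may be a forest or a network trained on separate data, and its error $\eps$ need not be known. We have not optimized the numerical constants.

\begin{rem}\label{rem:smooth}
The square root is a worst case. Suppose that the laws $P_\z$ have densities on $[0,1]^2$ that lie in a fixed H\"older ball of order $\alpha$, still with no regularity in $\z$. Set the diagonal of $F$ to zero, and take the diagonal of a best approximation of rank $r$. For a suitable $r$, the mean absolute error is $O\big((\eps+n^{-1/2})^{2\alpha/(2\alpha+1)}\big)$. See~\ref{app:blackbox}.
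\end{rem}

\section{Learning from dependent pairs}\label{sec:learning}

\subsection{A tournament between candidates}

A classifier learned from $n$ observations typically has an error of at least $n^{-1/2}$. Theorem~\ref{thm:blackbox} turns this into an error of $n^{-1/4}$ on $\tau$. To do better, we compare classifiers by tests that are aimed at the diagonal.

\medskip

For a symmetric matrix $A$, let $A^\circ$ be $A$ with its diagonal set to zero. Let $[A]_r$ be the sum of the first $r$ terms of its spectral decomposition, the eigenvalues being ordered by decreasing modulus. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The discrepancy between two diagonals is
$$\Delta(A,A'):=\max_{0<t\le2}\,t^2\,\#\{i:|A_{ii}-A'_{ii}|\ge t\}.$$

Fix $\z_1,\dots,\z_N$, and set $K:=(\kappa(\z_i,\z_j))$ and $W:=(W_{ij})$. Note that $K_{ii}=\tau(\z_i)$ and $W_{ii}=0$. A \emph{candidate} is a symmetric $N\times N$ matrix with entries in $[-1,1]$. If $\Pi$ is an orthogonal projection of $\Rb^B$, then, given the covariates,
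\begin{equation}\label{eq:mean}
\EE\langle\Pi,W_B\rangle=\sum_{i\in B}(1-\Pi_{ii})\,\tau(\z_i)-\tr\big((I-\Pi)K_B\big).
\end{equation}
The last term is small when $\Pi$ nearly preserves the columns of $K_B$. The signed weights $\Pi_{ij}$ then play the role of the kernel weights of~\cite{df}. Algorithm~\ref{algo:select} builds $\Pi$ from two competing candidates, so that it is valid as soon as one of them is accurate.

\begin{algorithm}[htb]
\caption{Selection of a candidate from overlapping pairs.}\label{algo:select}
\KwIn{Candidates $F^1,\dots,F^L$; a set $\Ic\subset\{1,\dots,N\}$ and the signs $(W_{ij})_{i,j\in\Ic}$; optionally, $M$.}
\ForEach{pair of candidates with different diagonals}{
 Name them $F,G$ and choose $t\in(0,2]$ so that $B_0:=\{i:F_{ii}-G_{ii}\ge t\}$ satisfies $t^2|B_0|\ge\Delta(F,G)/2$\;
 $B\leftarrow B_0\cap\Ic$ and $r\leftarrow\lfloor|B|/4\rfloor$\;
 If $M$ is given, $r\leftarrow\min\{r,\lceil(1680M/t)^2\rceil\}$\;
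 $\Pi\leftarrow$ the orthogonal projection on the sum of the ranges of $[F_B]_r$ and $[G_B]_r$\;
 $F$ beats $G$ if $\langle\Pi,W_B\rangle\ge\frac12\sum_{i\in B}(1-\Pi_{ii})(F_{ii}+G_{ii})$, otherwise $G$ beats $F$\;
}
\KwOut{A candidate $\hat F$ that minimizes $D(F):=\max\{\Delta(F,G):G\text{ beats }F\}$, where $\max\emptyset:=0$.}
\end{algorithm}

\begin{thm}\label{thm:select}
Assume O$(M)$. Let $\z_1,\dots,\z_N$ be arbitrary points, $N\ge3$, and let $\X_i\sim P_{\z_i}$ be independent. Let $\Ic$ contain either all the indices, or each of them independently with probability $1/2$. For any fixed candidates,
$$\EE\,\Delta(\hat F,K)\le C\min_{l\le L}\Big\{\Delta(F^l,K)+M\|(F^l-K)^\circ\|_F\Big\}+C\big(M^2+\Lambda\log(2L)\big).$$
Here $\Lambda=\min\{M,\log^4N\}$ if $M$ is given to the algorithm, and $\Lambda=\log^4N$ otherwise.
\end{thm}

In particular, the candidates may share their off-diagonal entries, given by one classifier, and carry competing estimates of $\tau$ on their diagonals. Algorithm~\ref{algo:select} is then a hold-out validation procedure for conditional Kendall's tau that has no tuning parameter.

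\subsection{Minimax rates}

For a class $\Fc$ of classifiers, let $\Pc(\Fc,M,\eps)$ be the set of laws that satisfy O$(M)$ and $\min_{f\in\Fc}\|f-\kappa\|\le\eps$. For an integer $d\ge1$, define
$$R_{\rm all}:=\sup_{\Zc,\ |\Fc|\le2^d}\ \inf_{\hat\tau}\ \sup_{\Pc(\Fc,M,\eps)}R(\hat\tau),$$
where $\hat\tau$ may use the whole sample. Define $R_{\rm disj}$ in the same way, for estimators that see all the covariates but only the independent signs $W_{12},W_{34},\dots$ These are the two ways of forming pairs that are considered in~\cite[Section 4.8]{df}.

\begin{thm}\label{thm:minimax}
Let $M\ge1$, $\eps\ge0$ and $\Lambda=\min\{M,\log^4n\}$. Then
\begin{gather}
c\min\Big\{1,\ M\eps+\frac{M^2+d}{n}\Big\}\le R_{\rm all}\le C\min\Big\{1,\ M\eps+\frac{M^2+\Lambda d}{n}\Big\},\label{eq:all}\\
c\min\Big\{1,\ M\eps+M\sqrt{d/n}\Big\}\le R_{\rm disj}\le C\min\Big\{1,\ M\eps+M\sqrt{d/n}\Big\}.\label{eq:disj}
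\end{gather}
The upper bound in~\eqref{eq:all} is attained with the covariates and the signs $W_{ij}$ only. Moreover, an estimator that knows neither $M$ nor $\eps$, and runs in time polynomial in $n$ and $|\Fc|$, has a risk at most $C\big(M\eps+(M^2+d)/n\big)\log^6n$ on $\Pc(\Fc,M,\eps)$.
\end{thm}

Take $M$ fixed, $\eps=0$ and $d\le n$. Then $R_{\rm all}\asymp d/n$, as in ordinary binary regression with $n$ independent labels, even though the sample need not contain two close covariates. On the other hand, $R_{\rm disj}\asymp\sqrt{d/n}$. Reaching the same worst-case risk with independent pairs therefore requires about $n^2/d$ of them. By~\eqref{eq:risks} and~\ref{app:lower}, the corresponding minimax mean absolute errors are exactly of order $(d/n)^{1/2}$ and $(d/n)^{1/4}$.

\begin{example}[Sparse logit and probit]
Assume O$(M)$ and $\kappa(\z,\z')=g(\psi(\z,\z')^T\beta^*)$. Here $g:\Rb\to[-1,1]$ is a known $1$-Lipschitz link, and $\psi$ consists of $p'$ known symmetric features bounded by one. Suppose that $\beta^*$ has at most $s$ nonzero coordinates, $1\le s\le p'$, all in $[-n,n]$. A grid of mesh $1/(sn)$ gives $\eps\le1/n$ and $d\le Cs\log(np')$. Hence some estimator satisfies
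$$R(\hat\tau)\le C\big(M^2+\Lambda s\log(np')\big)/n.$$
No eigenvalue condition on the features is needed, and $\beta^*$ need not be identifiable.
\end{example}

\begin{example}[Neural networks]
Assume O$(M)$, and let $\kappa$ be within $\eps$ of a family of classifiers indexed by $s$ weights in $[-1,1]$. Suppose that the map from the weights to the classifier is $H$-Lipschitz for the sup norms. The same discretization gives $R(\hat\tau)\le C\big(M\eps+(M^2+\Lambda s\log(2+nH))/n\big)$.
\end{example}

A model for $\kappa$ does not specify the law of $\X$ given $\Z$. For instance, let $\X$ be a centered Gaussian vector independent of $\Z$, multiplied by an arbitrary positive function of $\Z$. Then $\kappa$ is constant.

\subsection{Matching and least squares}

One could hope to obtain the fast rate more simply, either by matching the observations according to their covariates, or by fitting the classifier on all pairs in the usual way. Both can fail, even with known margins.

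\begin{thm}\label{thm:fail}
\begin{itemize}
\item[(i)] Consider the estimators that choose disjoint pairs after seeing all the covariates and the evaluation point, and then observe the signs of these pairs only. For $d\le n$, there is a class with $|\Fc|\le2^d$ such that each of them has a maximal risk at least $c\sqrt{d/n}/\log n$ on $\Pc(\Fc,1,0)$.
\item[(ii)] Consider the estimators that depend on the sample only through a minimizer $\hat f$ of $\sum_{i<j}(W_{ij}-f(\Z_i,\Z_j))^2$ over $\Fc$. For every large $n$, there is a class with $|\Fc|=3$ such that each of them has a maximal risk at least $c/\sqrt n$ on $\Pc(\Fc,1,0)$.
\end{itemize}
Both statements remain true if $\mu$ is known.
\end{thm}

\section{Conclusion}

Under overlap of the conditional margins, conditional Kendall's tau can be estimated from a classifier of arbitrary pairs, with no distance on the covariates. Table~\ref{tab} gathers the rates.

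\begin{table}[htb]
\centering
\begin{tabular}{l|c}
Available information & Worst-case order of $R$\\ \hline
One classifier with error $\eps$, and $n$ covariates & $\eps+1/n$\\
$2^d$ classifiers, and the $n/2$ consecutive pairs & $\eps+\sqrt{d/n}$\\
$2^d$ classifiers, and all the pairs (or the whole sample) & $\eps+d/n$
\end{tabular}
\caption{Minimax rates for fixed $M$, with $\eps\le1$ and $d\le n$.}\label{tab}
\end{table}

The price is that the classifier must approximate $\kappa$ away from the diagonal, where it also depends on the conditional margins. With few covariates and smooth laws, localization may remain preferable. Our lower bounds concern the least favorable class of a given size, and a particular class can be easier. We do not know whether the factor $\Lambda$ can be removed from~\eqref{eq:all} when $M$ grows.

\appendix

\section{Some properties of concordance matrices}\label{app:matrices}

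Let $s_1(A)\ge s_2(A)\ge\dots$ be the singular values of $A$, completed by zeros. Set
$$\|A\|_*:=\sum_js_j(A),\qquad \|A\|_{(r)}:=\sum_{j\le r}s_j(A)\le\sqrt r\,\|A\|_F,\qquad \tail_r(A):=\sum_{j>r}s_j(A).$$
We use Mirsky's theorem~\cite{mirsky}: in any unitarily invariant norm, the diagonal matrix with entries $s_j(A)-s_j(A')$ is no larger than $A-A'$. In particular, $[A]_r$ is a best approximation of rank at most $r$ in every such norm. Also, $\tail_r(A)$ is the $\|\cdot\|_*$-distance from $A$ to the matrices of rank at most $r$.

The $j$-th largest of the numbers $v_i:=\min\{2,|A_{ii}-A'_{ii}|\}$ is at most $(\Delta(A,A')/j)^{1/2}$. Therefore,
\begin{equation}\label{eq:weak}
\sum_{i\le N}v_i^2\le(1+\log N)\,\Delta(A,A'),\qquad \sum_{i\in B}v_i\le2\sqrt{|B|\,\Delta(A,A')}.
\end{equation}
Splitting the level $t$ in two halves gives $\Delta(A,A'')\le4\Delta(A,A')+4\Delta(A',A'')$.

\medskip

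Call a symmetric matrix $S$ \emph{$M$-compressible} if $\tail_r(S_B)\le70M|B|/\sqrt r$ for every set $B$ of indices and every integer $r\ge1$.

\begin{lem}\label{lem:spectrum}
Under O$(M)$, every matrix $K=(\kappa(\z_i,\z_j))$ is $M$-compressible, and $s_j(K_B)\le250M|B|j^{-3/2}$ for all $B$ and $j$.
\end{lem}

\begin{proof}
Apply the cdf of $\nu_k$ to the $k$-th coordinate of $\X$. The new conditional margins have densities at most $M$ on $[0,1)$. The transformation is nondecreasing and ties have probability zero, so the signs are almost surely unchanged. We work with the transformed variables.

For $a\ge1$, let $e_a(u)\in\Rb^{2^a}$ be the basis vector that indicates the dyadic interval of length $2^{-a}$ containing $u$. Let $J_a$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then $e_a(u)^TJ_ae_a(v)$ equals $\sign(u-v)$ if the binary expansions of $u$ and $v$ first differ at digit $a$, and is zero otherwise. With $e_{ab}(\x):=e_a(x_1)\otimes e_b(x_2)$ and $J_{ab}:=J_a\otimes J_b$, we get
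\begin{equation}\label{eq:dyadic}
w(\x,\y)=\sum_{a,b\ge1}e_{ab}(\x)^TJ_{ab}\,e_{ab}(\y).
\end{equation}
At most one term is nonzero, and each $J_{ab}$ is symmetric and orthogonal.

Fix $B$, with $|B|=m$. Let $\Phi_{ab}$ be the matrix with rows $\int e_{ab}^T\,dP_{\z_i}$, $i\in B$. Each row is a probability vector whose entries are at most $M2^{-\max(a,b)}$. Hence
\begin{equation}\label{eq:phi}
\|\Phi_{ab}\|_F^2\le Mm\,2^{-\max(a,b)}.
\end{equation}
By~\eqref{eq:dyadic}, $K_B=\sum_{a,b}\Phi_{ab}J_{ab}\Phi_{ab}^T$, the diagonal included. The term $(a,b)$ has rank at most $2^{a+b}$, and its norm $\|\cdot\|_*$ is at most $\|\Phi_{ab}\|_F^2$.

Write $h=\max(a,b)$ and $j=|a-b|$. For a real $\ell$, keep the terms such that $h\le\ell+j/3$. Their total rank is at most
$$2\sum_{j\ge0}\ \sum_{h\le\ell+j/3}2^{2h-j}\le\frac83\,4^\ell\sum_{j\ge0}2^{-j/3}\le13\cdot4^\ell.$$
The norms of the other terms add up to at most
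$$2Mm\sum_{j\ge0}\ \sum_{h>\ell+j/3}2^{-h}\le4Mm\,2^{-\ell}\sum_{j\ge0}2^{-j/3}\le19.4\,Mm\,2^{-\ell}.$$
The choice $13\cdot4^\ell=r$ proves the first claim. For the second one, $s_1(K_B)\le m$. If $j\ge2$, take $r=\lfloor j/2\rfloor\ge j/3$ in the inequality $(j-r)s_j(K_B)\le\tail_r(K_B)$.
\end{proof}

\begin{lem}\label{lem:diag}
If $S$ and $S'$ are $M$-compressible, then $\Delta(S,S')\le C\big(M^2+M\|(S-S')^\circ\|_F\big)$.
\end{lem}

\begin{proof}
Let $A=S-S'$, $t\in(0,2]$, $B=\{i:A_{ii}\ge t\}$ and $m=|B|$. By symmetry, it is enough to bound $t^2m$. Set $r=\lceil(560M/t)^2\rceil$, so that $r\le CM^2/t^2$. If $m<8r$, then $t^2m\le CM^2$.

Otherwise, let $\Pi$ project on the first $2r$ eigenvectors of $A_B$. We have
$$\big|\tr\big((I-\Pi)A_B\big)\big|\le\tail_{2r}(A_B)\le\tail_r(S_B)+\tail_r(S'_B)\le tm/4.$$
Since $0\le\Pi_{ii}\le1$ and $\tr\Pi=2r$,
$$\sqrt{2r}\,\|A^\circ\|_F\ge\langle\Pi,A_B^\circ\rangle=\sum_{i\in B}(1-\Pi_{ii})A_{ii}-\tr\big((I-\Pi)A_B\big)\ge t(m-2r)-\frac{tm}4\ge\frac{tm}2.$$
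Thus $t^2m\le CM\|A^\circ\|_F$.
\end{proof}

\begin{lem}\label{lem:trunc}
For symmetric matrices $F$ and $K$ of the same size, $\|[F]_r-K\|_*\le2\|F-K\|_{(2r)}+3\tail_r(K)$.
\end{lem}

\begin{proof}
The matrix $[F]_r-[K]_r$ has rank at most $2r$. By the optimality of $[F]_r$,
$$\|[F]_r-[K]_r\|_*=\|[F]_r-[K]_r\|_{(2r)}\le2\|F-[K]_r\|_{(2r)}\le2\|F-K\|_{(2r)}+2\tail_r(K).$$
It remains to add $\|[K]_r-K\|_*=\tail_r(K)$.
\end{proof}

\section{Proofs of the upper bounds in Section~\ref{sec:blackbox}}\label{app:blackbox}

{\it Theorem~\ref{thm:ineq}.} We may assume $t\le2$. Apply Lemmas~\ref{lem:spectrum} and~\ref{lem:diag} to the matrices of $\kappa$ and $\kappa'$ at $N$ i.i.d. points with law $\mu$. Taking expectations gives
$$Nt^2\mu(|\tau-\tau'|\ge t)\le C\big(M^2+MN\|\kappa-\kappa'\|\big).$$
Divide by $N$ and let $N\to\infty$. \qed

\medskip

{\it Theorem~\ref{thm:blackbox}(i).} When the evaluation point $\Z$ is inserted at a random position, the resulting $N$ points are i.i.d. and independent of that position. Therefore, for any imputed diagonal $(\hat\tau_i)$ and any function $\varphi\ge0$,
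\begin{equation}\label{eq:exch}
\EE\,\varphi\big(\hat\tau(\Z)-\tau(\Z)\big)=\frac1N\,\EE\sum_{i\le N}\varphi(\hat\tau_i-K_{ii}).
\end{equation}
Set $\delta:=\|(F-K)^\circ\|_F$, so that $\EE\delta\le N\eps$. The $M$-compressible candidates form a compact set, which contains $K$. Let $S^f$ minimize $\|(S-F)^\circ\|_F$ over this set. Then $\|(S^f-K)^\circ\|_F\le2\delta$, and Lemma~\ref{lem:diag} gives
\begin{equation}\label{eq:Sf}
\Delta(S^f,K)+M\|(S^f-K)^\circ\|_F\le C(M^2+M\delta).
\end{equation}
Take $\hat\tau_i=S^f_{ii}$, and apply~\eqref{eq:exch} with $\varphi(x)=t^2\ind\{|x|\ge t\}$. \qed

\medskip

{\it Theorem~\ref{thm:blackbox}(ii).} Let $y$ and $y'$ be the Euclidean distances between the diagonals of $F$ and $K$, before and after a given pass. Consider one round of the inner loop, and set $b_j=250Mmj^{-3/2}$. By Lemma~\ref{lem:spectrum} and Mirsky's theorem,
$$\|S-F_B\|_F^2=\sum_j(|\lambda_j|-b_j)_+^2\le\sum_j\big(s_j(F_B)-s_j(K_B)\big)^2\le\|F_B-K_B\|_F^2.$$
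Hence $\|S-K_B\|_F\le2(\delta+y)$.

Since $\sum_ih_i\le1+\log N$, every $i\in B'$ has $h_i\le2(1+\log N)/m$. For any $B''\subset B'$, it follows that
$$\tail_r(S_{B''})\le\sum_{j>r}b_j\sum_{i\in B''}u_j(i)^2\le\frac{250Mm}{\sqrt r}\sum_{i\in B''}h_i\le\frac{500M(1+\log N)|B''|}{\sqrt r}.$$
So $S_{B'}$ is $8M(1+\log N)$-compressible, and so is $K_{B'}$. Lemma~\ref{lem:diag} and~\eqref{eq:weak} yield
$$\sum_{i\in B'}(\hat\tau_i-K_{ii})^2\le C\big(M^2\log^3N+M(\delta+y)\log^2N\big).$$
A pass has at most $1+\log_2N$ rounds. Therefore
$$y'^2\le C\big(M^2\log^4N+M(\delta+y)\log^3N\big)\le\frac{y^2}2+C\big(M\delta\log^3N+M^2\log^6N\big).$$
Initially $y^2\le N$. After $\lceil\log_2N\rceil$ passes, $y^2\le C(M\delta\log^3N+M^2\log^6N)$. We conclude by~\eqref{eq:exch}. \qed

\medskip

{\it Remark~\ref{rem:smooth}.} Write each density as a piecewise polynomial from a fixed space of dimension at most $r/2$, plus a remainder whose $L_2$ norm is $O(r^{-\alpha/2})$. By bilinearity, $K$ is the sum of a matrix of rank at most $r$ and of the matrix obtained from the remainders alone. The operator with kernel $w$ has norm at most one on $L_2([0,1]^2)$. Hence the norm $\|\cdot\|_*$ of the second matrix is at most the sum of the squared norms of the remainders, and $\tail_r(K)=O(Nr^{-\alpha})$.

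Now $\EE\|F^\circ-K\|_F\le N\eps+\sqrt N$, and $\sum_i|A_{ii}|\le\|A\|_*$ for every $A$. By Lemma~\ref{lem:trunc} and~\eqref{eq:exch}, the mean absolute error is $O(\sqrt r(\eps+n^{-1/2})+r^{-\alpha})$. Take $r=\lceil(\eps+n^{-1/2})^{-2/(2\alpha+1)}\rceil$. \qed

\section{Proof of Theorem~\ref{thm:select}}\label{app:select}

Since $\Delta\le4N$, we may assume $M\le N$. Denote by $\|\cdot\|_q$ the $L_q$ norm of a random variable.

\begin{lem}\label{lem:conc}
There is an event $\Omega$, of probability at least $1-N^{-2}$, with the following property. For any fixed set $B$ of size $m\ge1$, any fixed orthogonal projection $\Pi$ of $\Rb^B$ and any $q\ge2$, the statistic $U=\langle\Pi,W_B\rangle$ satisfies
\begin{align}
\|U-\EE U\|_q&\le C\big(\sqrt{qMm}+q\sqrt{\tr\Pi}\big),\label{eq:conc1}\\
\|(U-\EE U)\ind_\Omega\|_q&\le C\sqrt{qm}\,\log^2N.\label{eq:conc2}
\end{align}
\end{lem}

\begin{proof}
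We keep the transformed variables and the notation of Lemma~\ref{lem:spectrum}. Set
$$k_j(\x)=\EE w(\x,\X_j),\qquad g_i=\sum_{j\ne i}\Pi_{ij}k_j,\qquad \bar W_{ij}=W_{ij}-k_j(\X_i)-k_i(\X_j)+K_{ij}.$$
Then
$$U-\EE U=2\sum_i\big(g_i(\X_i)-\EE g_i(\X_i)\big)+2\sum_j\sum_{i<j}\Pi_{ij}\bar W_{ij}.$$
We use Rio's inequality~\cite{rio}: martingale differences $Y_j$ satisfy $\|\sum_jY_j\|_q^2\le(q-1)\sum_j\|Y_j\|_q^2$ for $q\ge2$.

By~\eqref{eq:dyadic}, $\|g_i\|_\infty\le1+\sum_{a,b}|(\Pi\Phi_{ab})_{i\cdot}|$, where the last symbol is the Euclidean norm of a row. By Minkowski's inequality and~\eqref{eq:phi},
$$\Big(\sum_i\|g_i\|_\infty^2\Big)^{1/2}\le\sqrt m+\sum_{a,b}\|\Phi_{ab}\|_F\le C\sqrt{Mm}.$$
So the first sum has an $L_q$ norm at most $C\sqrt{qMm}$. The variables $\sum_{i<j}\Pi_{ij}\bar W_{ij}$ are martingale differences in $j$. Given $\X_j$, each of them is a sum of independent centered terms, with $|\bar W_{ij}|\le4$. Two applications of Rio's inequality bound the second sum by $Cq\|\Pi\|_F$. This proves~\eqref{eq:conc1}.

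Next, let $\ell=\lceil5\log_2N\rceil$. Let $\Omega$ be the event that no two of the $N$ observations share a dyadic interval of length $2^{-\ell}$ in either coordinate. A given pair does so with probability at most $2M2^{-\ell}\le2N^{-4}$, so $\PP(\Omega^c)\le N^{-2}$. Set
$$\Xi_{ab}=(e_{ab}(\X_i))_{i\in B},\qquad U_{ab}=\Xi_{ab}^T(\Pi\otimes J_{ab})\Xi_{ab},\qquad U'=\sum_{a,b\le\ell}U_{ab}.$$
Then $U=U'$ on $\Omega$, and $|\EE U-\EE U'|\le2N^{-2}$.

The matrices $J_\pm=(I\pm J_{ab})/2$ are orthogonal projections. Thus $U_{ab}=V_+^2-V_-^2$, where $V_\pm=|(\Pi\otimes J_\pm)\Xi_{ab}|\le\sqrt m$. Each $V_\pm$ is a convex $1$-Lipschitz function of independent blocks, each of which ranges over a set of diameter $\sqrt2$. For such a function, Talagrand's inequality (see~\cite{talagrand}, and~\cite{meckes} for vector blocks) bounds by $4e^{-x^2/8}$ the probability of a deviation $x$ from the median. Consequently $\|V_\pm^2-\EE V_\pm^2\|_q\le C\sqrt{qm}$. Summing over the $\ell^2$ values of $(a,b)$ gives~\eqref{eq:conc2}.
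\end{proof}

Now fix a candidate $F^*$, and set
$$\rho=\Delta(F^*,K)+M\|(F^*-K)^\circ\|_F+M^2.$$
Consider its comparison with a candidate at discrepancy $\Delta\ge C_1\rho$, where $C_1$ is a large universal constant. We have $|B_0|\ge\Delta/8$. By Hoeffding's inequality, $m:=|B|\ge|B_0|/3$ except with probability at most $e^{-\Delta/144}$. Condition on such a set $\Ic$. Then
$$\Delta/6\le t^2m\le\Delta,\qquad \rho\le6t^2m/C_1.$$
Let $r_0=\lceil(1680M/t)^2\rceil$. As $t^2r_0\le CM^2\le C\rho$, we have $r_0\le r\le m/4$ when $C_1$ is large enough. In particular $\tr\Pi\le m/2$.

Let $u^*=\sum_{i\in B}(1-\Pi_{ii})F^*_{ii}$. This number lies on the side of the threshold where $F^*$ wins, at a distance at least $t(m-\tr\Pi)/2\ge tm/4$. Hence $F^*$ wins whenever $|U-u^*|<tm/4$.

To bound the bias, set $v=\sum_{i\in B}|F^*_{ii}-K_{ii}|$. By~\eqref{eq:weak}, $v\le2\sqrt{m\rho}$. Since $(I-\Pi)[F^*_B]_{r_0}=0$, Lemmas~\ref{lem:trunc} and~\ref{lem:spectrum} give
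$$\big|\tr\big((I-\Pi)K_B\big)\big|\le\|K_B-[F_B^*]_{r_0}\|_*\le2v+2\sqrt{2r_0}\,\|(F^*-K)^\circ\|_F+\frac{210Mm}{\sqrt{r_0}}.$$
By~\eqref{eq:mean}, for $C_1$ large enough,
$$|\EE U-u^*|\le6\sqrt{m\rho}+\frac{C\rho}t+\frac{tm}8\le\frac{tm}6.$$
So $F^*$ can lose only if $|U-\EE U|\ge tm/12$.

For $q=c\Delta/\log^4N$ with $c$ small, the right-hand side of~\eqref{eq:conc2} is at most $tm/(12e)$. If $M$ is given, then $\tr\Pi\le2r_0\le CM^2/t^2$, and the same is true of~\eqref{eq:conc1} for $q=c\Delta/M$. By Markov's inequality, the probability that $\Omega$ occurs and $F^*$ loses is at most $e^{2-q}$. This bound is trivially valid for $q<2$.

We remove the conditioning on $\Ic$ and take a union bound over the candidates. For $x\ge C_1\rho$, we obtain
$$\PP\big(\{D(F^*)\ge x\}\cap\Omega\big)\le CLe^{-cx/\Lambda}.$$
Since $D(F^*)\le4N$, integration gives $\EE D(F^*)\le C(\rho+\Lambda\log(2L))$.

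Finally, either $\hat F$ and $F^*$ have the same diagonal, or one of them beats the other. In both cases $\Delta(\hat F,F^*)\le\max\{D(\hat F),D(F^*)\}=D(F^*)$. Therefore $\Delta(\hat F,K)\le4D(F^*)+4\rho$. \qed

\section{Proof of the upper bounds in Theorem~\ref{thm:minimax}}\label{app:upper}

Every estimator has $R\le4$, which accounts for the minimum with one.

\medskip

{\it All pairs.} Insert the evaluation point at a uniform position $i_0$. Use the matrices $S^f$, $f\in\Fc$, as candidates. They depend on the covariates only. Draw $\Ic$ uniformly among the subsets that do not contain $i_0$, run Algorithm~\ref{algo:select} with $M$ given, and return $\hat F_{i_0i_0}$.

For the analysis, give the evaluation point an unobserved response. Let $\PP'$ be the law under which $\Ic$ is instead uniform among all subsets and independent of $i_0$. The actual law is $\PP'$ conditioned on the event $\{i_0\notin\Ic\}$, whose probability is $1/2$. Therefore
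$$t^2\,\PP\big(|\hat\tau(\Z)-\tau(\Z)|\ge t\big)\le2t^2\,\PP'\big(|\hat F_{i_0i_0}-K_{i_0i_0}|\ge t\big)\le\frac2N\,\EE'\Delta(\hat F,K).$$
Apply Theorem~\ref{thm:select} given the covariates, and then~\eqref{eq:Sf} to the best $f\in\Fc$. This gives $\EE'\Delta(\hat F,K)\le C(MN\eps+M^2+\Lambda d)$, as required.

For the polynomial-time estimator, take as candidates the outputs of Algorithm~\ref{algo:diag} for every $f\in\Fc$ and every overlap parameter in $\{1,\dots,N\}$. Run Algorithm~\ref{algo:select} without $M$. We may assume $M\le N$. By the proof of Theorem~\ref{thm:blackbox}(ii), the candidate $F^*$ built from the best $f$ and from $\lceil M\rceil$ has $\EE\Delta(F^*,K)\le C(MN\eps+M^2)\log^6N$. It also has $\EE\|(F^*-K)^\circ\|_F\le N\eps$. Since $\log(2L)\le C(d+\log N)$, the same argument proves the claim.

\medskip

{\it Disjoint pairs.} Let $\hat f$ be the least squares estimator over $\Fc$, based on the first $\lfloor n/4\rfloor$ consecutive pairs. These pairs are i.i.d., and the labels and the classifiers are bounded by one. The oracle inequality for least squares over a finite class~\cite[Theorem 7.1]{gyorfi} gives $\EE\|\hat f-\kappa\|^2\le2\eps^2+Cd/n$. Given $\hat f$, apply Theorem~\ref{thm:blackbox}(i) with the remaining covariates. We get
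$$R\le C\big(M\eps+M\sqrt{d/n}+M^2/n\big).$$
If $M\le\sqrt n$, the last term is at most the second one. Otherwise the bound in~\eqref{eq:disj} is trivial. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{A family of conditional laws}

For $\sigma=\pm1$, let $H_\sigma(u,v)=\sin\big(2\pi(u-\sigma v)\big)$ on $[0,1]^2$. Its integral in each variable is zero. The operator $\varphi\mapsto\int_0^1\sign(\cdot-u)\varphi(u)\,du$ maps $1$, $\cos2\pi u$ and $\sin2\pi u$ to $2u-1$, $(\sin2\pi u)/\pi$ and $(1-\cos2\pi u)/\pi$, respectively. Expanding the sine, we deduce
\begin{equation}\label{eq:H}
\iint w(\x,\y)H_\sigma(\x)\,d\x\,d\y=0,\qquad \iint w(\x,\y)H_\sigma(\x)H_{\sigma'}(\y)\,d\x\,d\y=\frac{\sigma+\sigma'}{4\pi^2}.
\end{equation}

Fix integers $k,T\ge1$. Divide $[0,kT)^2$ into $k^2$ square blocks of side $T$, and each block into unit cells. A \emph{type} $\theta$ is a block together with $T$ marked cells, one in each row and each column of that block. For $\xi\in\{-1,0,1\}$, define the law $P_{\theta,\xi,\sigma}$ as follows. With probability $1/2$, draw a uniform point in the block. Otherwise, choose a marked cell uniformly, and draw a point with density $1+\xi H_\sigma$ in the coordinates of that cell. Both margins are uniform on an interval of length $T$. So O$(k)$ holds, with $\nu_1=\nu_2$ uniform on $[0,kT)$.

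Let $\kappa_0(\theta,\theta')$ be the concordance function when $\xi=\xi'=0$. Let $\Gamma(\theta,\theta')$ be the number of cells marked by both types. If $\x$ and $\y$ lie in different cells, then $w(\x,\y)$ is constant in at least one coordinate of $\x$ within its cell. A perturbation $H_\sigma$ therefore interacts only with the mass in its own cell. With $\gamma=1/(8\pi^2)$, \eqref{eq:H} gives
\begin{equation}\label{eq:family}
\kappa=\kappa_0(\theta,\theta')+\gamma\,\xi\xi'\,\frac{\sigma+\sigma'}2\,\frac{\Gamma(\theta,\theta')}{T^2},\qquad \tau=\kappa_0(\theta,\theta)+\frac{\gamma\sigma\xi^2}T.
\end{equation}
For two types in the same block, both points are uniform on it with probability $1/4$, and so $|\kappa|\le3/4$.

In what follows, types are always uniformly distributed. Two independent types share their block with probability $k^{-2}$. In that case, $\Gamma$ is the number of fixed points of a uniform permutation. Thus
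\begin{equation}\label{eq:Gamma}
\EE\Gamma^2\le2/k^2,\qquad \PP(\Gamma\ge l)\le1/l!\quad\text{for every integer }l\ge1.
\end{equation}

We will use the following form of Le Cam's argument. Put a prior on the laws, and condition on the evaluation point and possibly on some of the parameters. Suppose that $\tau(\Z)$ then takes two values at distance $2t$, with equal probabilities. Suppose also that the two corresponding laws of the data are within $1/2$ in total variation. Then every estimator makes an error of at least $t$ with probability at least $1/4$. Its maximal risk is at least $t^2/4$, and its maximal mean absolute error is at least $t/4$. By Pinsker's inequality, a Kullback--Leibler divergence of at most $1/2$ is sufficient.

\subsection{Lower bounds in Theorems~\ref{thm:ineq},~\ref{thm:blackbox} and~\ref{thm:minimax}}

It is enough to treat each term of the bounds separately. Set $k=\lfloor M\rfloor$.

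\medskip

{\it The term $M\eps$.} Let $\eps>0$ and $T=\lceil(k\eps)^{-1/2}\rceil$, so that $T^{-2}\ge c\min\{1,M\eps\}$. By~\eqref{eq:family} and~\eqref{eq:Gamma}, $\|\kappa-\kappa_0\|\le\eps/2$. Taking $\Z=\theta$, $\xi=1$ and the two constant values of $\sigma$ proves the second part of Theorem~\ref{thm:ineq}.

Now take $\Fc=\{\kappa_0\}$, and $\Z=(\theta,j)$ with $j$ uniform on $\{1,\dots,n^2\}$ and independent of $\theta$. Let $P_\Z=P_{\theta,\xi_j,\sigma}$. Under the prior, $\sigma$ and the $\xi_j$ are independent uniform signs. With probability at least $1/2$, the $n$ sampled values of $j$ are distinct. Given such covariates, averaging over the $\xi_j$ removes all the perturbations, so the law of the responses does not depend on $\sigma$. Le Cam's argument applies with $t=\gamma/T$.

\medskip

{\it The term $M^2/n$.} Take $T=1$ and $\omega=\frac12\min\{1,k^2/n\}$. Under the prior, each of the $k^2$ types has a uniform sign $\sigma_\theta$ and a uniform number $a_\theta\in[0,1]$, all independent. Let $\Z=(\theta,\xi,y_1,y_2)$, where $\xi\in\{0,1\}$ is independent of $\theta$ and has mean $\omega$. If $\xi=0$, set $y_1=y_2=0$. If $\xi=1$ and $\sigma_\theta=1$, then $y_1=a_\theta$ and $y_2$ is uniform on $[0,1]$. If $\xi=1$ and $\sigma_\theta=-1$, the roles of $y_1$ and $y_2$ are exchanged. Let $P_\Z=P_{\theta,\xi,\sigma_\theta}$. The fixed classifier
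$$f(\z,\z')=\kappa_0(\theta,\theta')+\gamma\,\xi\xi'\,\ind\{\theta=\theta'\}\big(\ind\{y_1=y_1'\}-\ind\{y_2=y_2'\}\big)$$
satisfies $\|f-\kappa\|=0$ under each of these laws.

Consider the event that the evaluation point has $\xi=1$, and that no sample point has the same $(\theta,\xi)$. Its probability is $\omega(1-\omega/k^2)^n\ge\omega/2$. On this event, $\sigma_\theta$ is independent of everything observed, because $(y_1,y_2)$ is uniform on the square for either sign. The error is then at least $\gamma$ with probability at least $1/2$. So the maximal risk is at least $\gamma^2\omega/4$. Together with the previous case, this proves Theorem~\ref{thm:blackbox}(iii).

\medskip

{\it The term $d/n$.} Let $\Z$ be uniform on $\{1,\dots,d\}$, and let $h=\frac12\min\{1,\sqrt{d/n}\}$. Let $P_j$ have the density $1+\sigma_jh(2u-1)(2v-1)$ on $[0,1]^2$, with independent uniform signs $\sigma_j$ under the prior. Then O$(1)$ holds and $\tau(j)=2\sigma_jh/9$. Let $\Fc$ consist of the $2^d$ resulting concordance functions. Changing one sign gives a Kullback--Leibler divergence at most $8nh^2/(9d)\le1/2$ between the laws of the sample. Condition on all the signs except that of the evaluation point, and apply Le Cam's argument with $t=2h/9$. This completes the proof of~\eqref{eq:all}.

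\medskip

{\it The term $M\sqrt{d/n}$.} Let $\Z=(\theta,j)$, where the group $j$ is uniform on $\{1,\dots,d\}$ and independent of $\theta$. Let $P_\Z=P_{\theta,1,\sigma_j}$, with the same prior on the signs. Again, $\Fc$ consists of the $2^d$ concordance functions.

Changing $\sigma_j$ affects only the pairs that meet group $j$. It changes their $\kappa$ by at most $2\gamma\Gamma/T^2$. The Kullback--Leibler divergence between two random signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$, and $|b|\le3/4$ whenever $\Gamma>0$. Given the covariates, the signs of disjoint pairs are independent. The divergence between the laws of the data is therefore at most
\begin{equation}\label{eq:KL}
\frac1{4T^4}\,\EE\sum_{\{i,l\}}\Gamma(\theta_i,\theta_l)^2,
\end{equation}
where the sum is over the observed pairs that meet group $j$. For consecutive pairs, \eqref{eq:Gamma} bounds~\eqref{eq:KL} by $n/(2dk^2T^4)$. Choose $T=\lceil(n/(dk^2))^{1/4}\rceil$. The divergence is then at most $1/2$, and $T^{-2}\ge c\min\{1,M\sqrt{d/n}\}$. Le Cam's argument with $t=\gamma/T$ completes the proof of~\eqref{eq:disj}. \qed

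\subsection{Proof of Theorem~\ref{thm:fail}}

(i) Use the last construction with $k=1$. For any choice of disjoint pairs, the number of terms in~\eqref{eq:KL} is at most the size of group $j$. This size has mean $n/d$ and is independent of the types. By~\eqref{eq:Gamma} and a union bound, $\EE\max_{i\ne l}\Gamma(\theta_i,\theta_l)^2\le C\log^2n$. So~\eqref{eq:KL} is at most $1/2$ for $T=\lceil(Cn\log^2n/d)^{1/4}\rceil$, and the result follows as before.

\medskip

(ii) Take $k=1$ and $T=\lceil(n/\eta)^{1/4}\rceil$, where $\eta\in(0,1)$ will be chosen below. Let $\Z=(\theta,\xi)$, with $\xi$ a uniform sign independent of $\theta$. Consider the two laws given by $P_\Z=P_{\theta,\xi,\sigma}$, $\sigma=\pm1$. Their concordance functions are $\kappa_\pm=\kappa_0\pm\zeta$, where $\zeta=\gamma\xi\xi'\Gamma/T^2$ and $\|\zeta\|^2\le\eta/n$. Set $f_0=\kappa_0+n^{-1/2}$, which is a classifier for $n\ge16$, and let $\Fc=\{\kappa_+,\kappa_-,f_0\}$.

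Let $\mathbb U$ denote the average over all pairs. The least squares estimator minimizes
$$\Lc(f)=n\,\mathbb U\big[(W-f)^2-(W-\kappa_0)^2\big].$$
We have $\Lc(\kappa_\pm)=n\,\mathbb U[\zeta^2\mp2\zeta(W-\kappa_0)]$, whose mean is at most $3\eta$ in absolute value. The variance of a U-statistic of order two is at most $2/n$ times the second moment of its kernel. Hence $\EE\Lc(\kappa_\pm)^2\le C\eta$ under both laws.

Next, $\Lc(f_0)=1-2\sqrt n\,\mathbb U[W-\kappa_0]$. The kernel $W-\kappa_0$ is bounded and centered. The unconditional law of $\X$ is uniform on the block, so
$$\EE[W_{12}\mid\X_1,\Z_1]=(2X_{1,1}/T-1)(2X_{1,2}/T-1).$$
Given $\Z_1$, this variable has a variance at least $1/18$, because $P_{\Z_1}$ gives weight $1/2$ to the uniform law. The projection of $\kappa_0$ depends on $\Z_1$ only. So the first projection of $W-\kappa_0$ has a variance at least $1/18$. By Hoeffding's decomposition and the Berry--Esseen theorem, $\PP(\Lc(f_0)<-1)\ge c_0$ for all large $n$, where $c_0>0$ does not depend on $T$.

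Choose $\eta$ so small that $\PP(\min_\pm\Lc(\kappa_\pm)\le-1)\le c_0/2$. Then $\hat f=f_0$ with probability at least $c_0/2$ under both laws. At every point, the output associated with $f_0$ is at a distance at least $\gamma/T$ from one of the two possible values of $\tau$. Under one of the two laws, the risk is therefore at least $c_0\gamma^2/(4T^2)\ge c/\sqrt n$. In both parts of the proof, $\mu$ is the same for all the laws considered. \qed

\end{document}
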